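# On the Complexity of Find-and-Fetch Search on Trees and Eulerian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Alpern's find-and-fetch game, a Searcher travels through a network at unit speed until she finds an immobile Hider, and then carries him back to her starting point at speed $\rho$. Without the return trip, the game on a tree or an Eulerian network is solved by a Random Chinese Postman Tour (RCPT). We ask whether the return trip makes the game computationally hard on these networks. For fixed rational $\rho$ and arc lengths written in binary, we show that deciding whether the value on a tree is at most a given number is NP-complete whenever $\rho<1$. This threshold is sharp, since Alpern's formula gives the value when $\rho\ge1$. On Eulerian networks the problem is NP-hard for every such $\rho>0$, however large. We also improve Lidbetter's bound on the approximation ratio of the RCPT on Eulerian networks, and show that for $\rho\ge1$ the worst-case ratio is exactly $\frac12\big(1+\sqrt{1+4/(3\rho)}\big)$.

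**Keywords:** search games; find-and-fetch; computational complexity; Chinese Postman Tour

## 1 Introduction

In the search game of Gal [7], a Hider picks a point of a network, and a Searcher who starts at the root tries to reach it in least expected time. A *Random Chinese Postman Tour* (RCPT) follows a shortest closed walk covering the network, in a direction chosen by a fair coin. Gal proved that this strategy is optimal on trees and on Eulerian networks. He later showed that it is optimal exactly on the weakly Eulerian networks [8].

A rescue is not over when the casualty has been found. Alpern [1] therefore added to the payoff the time needed to return to the root at speed $\rho$. He solved this *find-and-fetch* game on any tree for which $\rho$ is at least a certain constant depending on the tree. Lidbetter [10] bounded the approximation ratio of the RCPT on all trees and all Eulerian networks, without solving the game on either class.

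This suggests a question that does not seem to have been asked: can the game be solved efficiently on these two classes at all? One might expect so, because the added term depends only on the Hider's position and is unaffected by anything the Searcher does.

In Section 3 we show that the answer is no, unless P = NP. On trees the game becomes NP-hard as soon as carrying is slower than searching. On Eulerian networks it is NP-hard at every fixed rational return speed, although it is trivial in the limit $\rho\to\infty$. Our reductions are from PARTITION, so they establish hardness in the ordinary sense and do not exclude approximation schemes.

In Section 4 we return to the RCPT. The guarantee in [10] for Eulerian networks is $(3+\rho+\sqrt{\rho^2+1})/(2+2\rho)$. We lower it for every $\rho$, extend it to weakly Eulerian networks, and prove that the new bound is best possible when $\rho\ge1$. At $\rho=1$ the guarantee falls from about $1.354$ to about $1.264$. For arbitrary networks, the same argument lowers the guarantee at $\rho=1$ from $4$ to about $1.572$.

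For background on search games, see [2]. The closest hardness results are those of von Stengel and Werchner [13], for a game in which the Hider occupies a node of a general graph, and of Sitters [12], for searching a tree against a given hiding distribution. Sitters' result does not imply ours: it applies equally to best responses in Gal's game on a tree, whose value is just the length of the tree. We use a perturbation argument in the spirit of Mills [11] to make the value depend on a *half-product*, a kind of quadratic function whose minimization Badics and Boros [5] showed to be NP-hard. The optimality of depth-first search against a given distribution is studied in [4]. Lower bounds obtained by simplifying a network, as in Section 4, appear in [3, 10].

## 2 Preliminaries

A network $Q$ is a finite connected multigraph with positive arc lengths and a root $O$. We write $\mu(P)$ for the length of a subset $P$, and $\mu=\mu(Q)$. The distance from $O$ to a point $x$ is its *depth* $d(x)$, and $d_{\max}$ is the greatest depth.

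A search is a path $S$ from $O$ with speed at most one, and $T(S,x)$ is the first time it reaches $x$. The point $x$ may lie inside an arc. Putting $\sigma=1/\rho$, the payoff is
$$R(S,x)=T(S,x)+\sigma d(x).$$
We use the same symbols for expectations under mixed strategies. The value is $V(Q)=\inf_s\sup_xR(s,x)$, where $s$ ranges over mixed searches.

For the rest of this section $Q$ is a tree, and the root is not counted as a leaf. Every hiding place is dominated by a leaf. The Searcher may therefore restrict herself to *orders* $\pi$ of the leaves, moving between them along shortest paths.

A *branch* at a node $v$ consists of an arc leading from $v$ away from $O$, together with everything beyond it. The union of the branches at $v$ is $Q_v$. An order is *depth-first* if the leaves of every branch are consecutive. Such an order is specified by ordering the branches at each node.

The *Equal Branch Density* distribution $e$ on the leaves divides the probability of each $Q_v$ among its branches in proportion to their lengths. Induction from the root shows that $e(P)\ge\mu(P)/\mu$ for every branch $P$. We write $D$ for the mean depth under $e$.

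The first lemma is Gal's lower bound [7], with an explicit penalty for orders that are not depth-first.

**Lemma 1.** *Let $\ell$ be the least arc length of a tree and $e_{\min}$ the least leaf probability. Then $T(\pi,e)=\mu$ if $\pi$ is depth-first, and $T(\pi,e)\ge\mu+2\ell e_{\min}$ otherwise.*

*Proof.* We use induction on the number of arcs. If there is one branch at $O$, delete its first arc. Otherwise let the branches be $P_j$, with lengths $u_j$.

By induction, the time spent in the Hider's own branch contributes at least $\sum_j u_j^2/\mu$ to $T(\pi,e)$. If $\pi$ is not depth-first, then either its restriction to some $P_j$ is not depth-first, or it leaves some $P_j$ and returns. In both cases this contribution is larger by at least $2\ell e_{\min}$.

Now consider time spent in the other branches. Whenever the Searcher is at $O$, the unexplored part of the tree is a disjoint union of branches. So if $g_j$ is the unexplored length of $P_j$, the Hider is in $P_j$ and still unfound with probability at least $g_j/\mu$. An excursion into $P_i$ that explores new length $\Delta$ therefore contributes at least $2\Delta\sum_{j\ne i}g_j/\mu$. Summing over excursions gives $2\sum_{i<j}u_iu_j/\mu$.

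The two bounds add up to $\mu$, and both are exact for depth-first orders. ∎

We shall often use the following *midpoint property*, which is Lemma 1 applied to a subtree. Under a depth-first order, the $e$-mean search time of the leaves of a branch, or of a subtree $Q_v$, is the midpoint of the time interval in which it is toured.

The second lemma is Alpern's biased depth-first search [1], stated for general target times.

**Lemma 2.** *Let $\xi$ be a function on the leaves with $e$-mean zero, and let $\bar\xi(P)$ be its conditional mean on $P$. Suppose that*
$$|\bar\xi(P)-\bar\xi(P')|\le\mu(P)+\mu(P')$$
*whenever $P$ and $P'$ are the unions of two disjoint nonempty sets of branches at one node. Then some random depth-first order $s$ has $T(s,x)=\mu+\xi(x)$ at every leaf.*

*Proof.* We again use induction, deleting the first arc if there is only one branch at $O$. Otherwise split the branches at $O$ into two groups $P,P'$. Search $P$ first with probability $\frac12+(\bar\xi(P')-\bar\xi(P))/(2\mu)$. Since $\xi$ has mean zero, the search of $P$ starts at expected time $\mu(P')+\bar\xi(P)$. Apply the induction hypothesis to $\xi-\bar\xi(P)$ on $P$, and treat $P'$ in the same way. ∎

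If $\sigma\le1$, then $\xi=\sigma(D-d)$ satisfies the hypothesis. The two lemmas then give Alpern's formula
$$V(Q)=\mu+\sigma D\qquad\text{for every tree, when }\rho\ge1.\tag{1}$$

## 3 The complexity of the game

Our main theorem concerns the following decision problem. The input is a rooted network $Q$ with rational arc lengths and a rational number $t$, all written in binary. The question is whether $V(Q)\le t$.

**Theorem 3.** *Fix a rational return speed $\rho>0$.*

*(i) On trees, the problem is solvable in polynomial time if $\rho\ge1$, and is NP-complete if $\rho<1$.*

*(ii) On Eulerian networks the problem is NP-hard, even if every arc lies on exactly one cycle.*

The polynomial case is (1). On trees the problem is in NP, because the Searcher's linear program has an optimal basic solution, which uses polynomially many orders and has probabilities of polynomial bit length.

To prove hardness, we start from a tree on which the Searcher has many optimal strategies. Optimality constrains the probabilities of her decisions at the individual nodes, but not the correlations between them. We then insert some very short arcs, which make these correlations matter.

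### 3.1 Perturbing a tree

An instance of the NP-complete problem PARTITION [9] is a list of positive integers with sum $2M$. It is a yes-instance if some sublist has sum $M$.

Let $r\ge2$ be an integer depending only on $\rho$, to be chosen later, and put $q=1/r$. Append $r-2$ *padding* items equal to $M$, and write the whole list as $w_1\ge\dots\ge w_n$. Define
$$\Phi(z)=\Big(\sum_iw_iz_i-M\Big)^2,\qquad \phi(z)=1-\sum_{i\text{ padding}}z_i,\qquad \mathbf q=(q,\dots,q).$$
Then $\phi(\mathbf q)=2q$, and the following two statements hold.

- **(Y)** For a yes-instance, some random $z\in\{0,1\}^n$ has mean $\mathbf q$ and always satisfies $\Phi(z)=0$. Indeed, split the items into $r$ classes of sum $M$, and take the indicator of a uniformly random class.
- **(N)** For a no-instance, $\Phi(z)\ge\phi(z)$ for all $z\in\{0,1\}^n$. Indeed, if $z$ selects no padding item, then $\Phi(z)$ is a positive integer.

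Our constructions have a small parameter $\eta>0$. **Throughout Section 3, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are independent of $\eta$, but may be as large as $2^p$ or as small as $2^{-p}$, where $p$ is polynomial in the size of the instance.** All estimates hold once $\eta$ is below a bound of the form $2^{-p}$. We may thus choose $\eta$ with polynomially many bits so that higher powers of $\eta$ are negligible against lower ones.

Let $Q_0$ be a tree with $O(n)$ arcs, whose lengths lie between $\Omega(\eta)$ and $O(1)$, and whose leaf probabilities are $\Omega(\eta)$. In this section $\mu,e,D$, as well as $T_0,R_0,d_0$, refer to $Q_0$. Put
$$V_0=\mu+\sigma D,\qquad \tau=\frac{\sigma}{1-\eta^3}\in[\sigma,2\sigma].$$
Call a random depth-first order $s$ *balanced* if $T_0(s,x)+\tau d_0(x)$ is the same at all leaves. By Lemma 1, this means that
$$T_0(s,x)=\mu+\tau(D-d_0(x)).\tag{2}$$

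Let $V'$ be the value of the matrix game on orders and leaves with payoff
$$R_0(\pi,x)+\eta^5\gamma(\pi,x),\qquad\text{where }0\le\gamma(\pi,x)=O(1).\tag{3}$$
Write $\gamma(\pi)$ for the $e$-mean of $\gamma(\pi,\cdot)$. Under a depth-first order, the *wait* of a branch at $v$ is the total length of the branches at $v$ that precede it.

**Lemma 4.** *Suppose that $s$ is balanced.*

*(a) By using $s$ with probability $1-\eta^3$, and another random depth-first order otherwise, the Searcher can hold the payoff (3) at every leaf to $V_0+\eta^5(\gamma(s)+O(\eta^3))$.*

*(b) There is a random depth-first order $s^*$ with $V'\ge V_0+\eta^5(\gamma(s^*)-O(\eta^3))$, under which every branch has the same expected wait as under $s$, up to $O(\eta^3)$.*

*Proof.* (a) The function $\xi(x)=\eta^2(\gamma(s)-\gamma(s,x))$ has mean zero, and its absolute value is smaller than every arc length. Let $s'$ be the order supplied by Lemma 2. By (2), the mixture $(1-\eta^3)s+\eta^3s'$ has expected payoff
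$$V_0+\eta^3\xi(x)+\eta^5\big((1-\eta^3)\gamma(s,x)+\eta^3\gamma(s',x)\big)=V_0+\eta^5\gamma(s)+O(\eta^8).$$

(b) Let $s^\circ$ be optimal in (3). By (a) and $\gamma\ge0$, we have $R_0(s^\circ,x)\le V_0+O(\eta^5)$ at every leaf. On the other hand, Lemma 1 gives
$$R_0(s^\circ,e)\ge V_0+\Omega(\eta^2)\Pr(s^\circ\text{ is not depth-first}).$$
So this probability is $O(\eta^3)$. Since every leaf has probability $\Omega(\eta)$, it also follows that $R_0(s^\circ,x)\ge V_0-O(\eta^4)$ at every leaf.

Let $s^*$ be $s^\circ$ conditioned on being depth-first. The bound on $V'$ follows from $V'\ge V_0+\eta^5\gamma(s^\circ)$. By (2), we also have $T_0(s^*,x)=T_0(s,x)+O(\eta^3)$ at every leaf.

Finally, let $P$ be a branch at $v$. By the midpoint property, the mean search time on $P$ minus that on $Q_v$ is twice the wait of $P$, plus $\mu(P)-\mu(Q_v)$. This proves the claim about waits. ∎

In each construction, certain depth-first orders will be called *standard*. Each encodes a vector $z\in\{0,1\}^n$ and satisfies
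$$\gamma(\pi)=\Lambda(z)+\eta\,\Phi(z)+O(\eta^2).\tag{4}$$
Here $\Lambda$ is affine, with $O(1)$ coefficients computable in polynomial time. The threshold in the reduction is
$$t=V_0+\eta^5\big(\Lambda(\mathbf q)+q\eta\big).\tag{5}$$

We build $Q_0$ from the leaves towards the root, together with a balanced order. At each stage, $u$ denotes the length of the current tree. We write $G$ for the common value, at its leaves, of expected search time plus $\tau$ times depth.

Adding a *stem* of length $f$ means joining the root to a new root by an arc of that length. This changes $(u,G)$ to $(u+f,\ G+(1+\tau)f)$. Expected search times depend only on the distribution of the ordering at each node, so balance is unaffected by correlations between nodes.

### 3.2 Tree networks

Suppose that $\sigma>1$. Put $\lambda=(3+\sigma)/2$, so that $2<\lambda<1+\sigma$, and put $k=\lceil6\sigma\rceil$. Since $4\lambda/(3\lambda-2)<2$, we can choose $r$ so that
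$$\frac{4\lambda}{3\lambda-2}<2(1-q).\tag{6}$$

Start with a star of $k$ unit arcs, searched in uniformly random order. It has $u=k$ and $G=k+\tau<2u$. For $i=n,n-1,\dots,1$, carry out the following steps. The lengths $b_i=O(\eta)$ are specified below.

1. Add a stem of length $(\lambda u-G)/(1+\tau-\lambda)$. Now $G=\lambda u$.

2. At the root add $k$ leaf arcs of length $c=(\lambda-2)u/(k+\tau)$. Search them after the existing branch, in uniformly random order. Balance is preserved because $2u+kc+\tau c=\lambda u$. Since $k/(k+\tau)\ge3/4$, the new tree has $G/u\le4\lambda/(3\lambda-2)$.

3. Add a stem so that $G=2(1-q)u+(1+\tau-2q)b_i$. By (6), its length is positive and $\Omega(1)$. Call the new root $v_i$ and its single branch $U_i$.

4. At $v_i$ add a leaf arc $B_i$ of length $b_i$ and a leaf arc $A_i$ of length $a=(G+2qb_i)/(\tau-1)$. Use the ordering $A_i,B_i,U_i$ if $z_i=1$, and $A_i,U_i,B_i$ if $z_i=0$.

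If $\Pr(z_i=1)=q$, the values on $A_i$, $U_i$ and $B_i$ in step 4 agree:
$$(1+\tau)a=2a+2qb_i+G=2a+2(1-q)u+(1+\tau)b_i.$$
The last expression shows that the new tree has $G\le2u+O(\eta)$. So the stem in the next application of step 1 has length $\Omega(1)$.

Let $Q_0$ be the final tree, with root $v_1$. The lengths obey linear recurrences whose coefficients are fixed rational functions of $\tau$, with denominators bounded away from zero. Hence they have polynomial bit length and lie within $O(\eta)$ of their values at $\eta=0$, where the arcs $B_i$ are absent. All of them except the $b_i$ are $\Omega(1)$.

Let $\delta_i$ be the value of $e(U_i)/\mu(U_i)$ at $\eta=0$, and set $b_i=\eta w_i/\delta_i$. Then
$$e(B_i)=\eta w_i+O(\eta^2).\tag{7}$$
The standard orders are those that can arise in the description above. Every random $z$ with mean $\mathbf q$ gives a balanced random standard order.

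To obtain $Q$, detach $A_i$ and $B_i$ from $v_i$ for each $i$. Attach them both to a new node, joined to $v_i$ by a *short arc* of length $\eta^5w_i$. The game on $Q$ has the form (3), so $V(Q)=V'$.

We now verify (4). The extra return time contributes a constant to $\gamma(\pi)$. Each traversal of the $j$th short arc contributes $w_j$ times the probability that the Hider is still unfound. Let $E_j$ be the probability of the leaves visited after all those of $Q_{v_j}$. In a standard order,
$$E_j=\text{constant}+\sum_{i<j}(1-z_i)e(B_i).$$
The $j$th short arc is traversed twice if $z_j=1$, and four times if $z_j=0$. Its contribution is
$$w_j\Big[e(Q_{v_j})+e(U_j)+2E_j+2(1-z_j)\big(e(B_j)+E_j\big)\Big].$$
Thus $\gamma(\pi)$ is an affine function of $z$ plus $2\sum_{i<j}e(B_i)w_jz_iz_j$. Together with (7) and $z_i^2=z_i$, this gives (4).

*Proof of Theorem 3(i).* For a yes-instance, take $z$ as in (Y). Lemma 4(a) and (4) give
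$$V(Q)\le V_0+\eta^5\big(\Lambda(\mathbf q)+O(\eta^2)\big)<t.$$

For a no-instance, apply Lemma 4(b) to the balanced order in which the $z_i$ are independent. The arcs $A_i$ and the existing branches in step 2 have expected wait $O(\eta^3)$ under $s^*$. Any positive wait is $\Omega(\eta)$, so $s^*$ is standard with probability $1-O(\eta^2)$.

In a standard order, the wait of $B_i$ is $\mu(A_i)+(1-z_i)\mu(U_i)$. Conditional on being standard, $s^*$ therefore has $\mathbb Ez_i=q+O(\eta^2)$. By (4) and (N),
$$\gamma(s^*)\ge\Lambda(\mathbf q)+2q\eta-O(\eta^2).\tag{8}$$
Hence $V(Q)>t$. ∎

### 3.3 Eulerian networks

Now let $\sigma>0$ be any fixed rational. Choose $r$ with $q<\sigma$, and an integer $k$ with $qk>2\sigma$. Start again with a star of $k$ unit arcs in uniformly random order, so that $G-(1+q)u=\tau-qk<0$. For $i=n,\dots,1$, carry out two steps.

1. Add a stem so that $G-(1+q)u=(\tau+2q)b_i$. Call the new root $v_i$ and its branch $U_i$.

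2. At $v_i$ add two leaf arcs $B_i,B_i'$ of length $b_i$. Use the ordering $B_i,U_i,B_i'$ if $z_i=0$, and $U_i,B_i',B_i$ if $z_i=1$. In either case, exchange $B_i$ and $B_i'$ with probability $1/2$.

If $\Pr(z_i=1)=q$, all three branches in step 2 have value $(1+q)u+(2+\tau)b_i$, so balance is preserved. The new tree has $G-(1+q)u=(\tau-2q)b_i$.

Let $\mu_0$ be the total length when $\eta=0$ and all $b_i$ vanish, and set $b_i=\eta w_i\mu_0$. A stem of length $f$ raises $G-(1+q)u$ by $(\tau-q)f$. The first stem therefore has length $\Omega(1)$. The others have positive length of order $\eta$, because $b_{i-1}\ge b_i$. The resulting tree $Q_0$ satisfies (7), and $e(U_i)=1-O(\eta)$. As before, the standard orders are those just described.

To obtain $Q$, first replace each arc by two parallel arcs of the same length. Then replace each $v_i$ by a *square*, a cycle of four arcs of length $\eta^5w_i$. Attach $U_i$ at its north corner, $B_i$ at its east corner, $B_i'$ at its west corner, and the arcs towards the root at its south corner. The root is the south corner of square 1. Every arc of $Q$ lies on exactly one cycle, so $Q$ is Eulerian.

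If the Hider is confined to the leaves of $Q_0$, the game has the form (3). Hence $V(Q)\ge V'$.

Extend $z$ to all depth-first orders by putting $z_j=-1$ when both $B_j$ and $B_j'$ precede $U_j$. Write $\beta_j=e(B_j)$. The leaves visited after $Q_{v_j}$ have probability $E_j=\sum_{i<j}(1+z_i)\beta_i$. Counting traversals as before, square $j$ contributes to $\gamma(\pi)$ the amount $w_j$ times
$$\begin{cases}
2e(U_j)+4\beta_j+4E_j&\text{if }z_j=0,\\
2e(U_j)+8\beta_j+6E_j&\text{if }z_j=1,\\
4e(U_j)+4\beta_j+6E_j&\text{if }z_j=-1.
\end{cases}\tag{9}$$
The extra return time again contributes a constant. For standard orders, $\gamma(\pi)$ is therefore an affine function plus $2\sum_{i<j}\beta_iw_jz_iz_j$. This proves (4), and here the nonconstant coefficients of $\Lambda$ are $O(\eta)$. If some $z_j=-1$, then (9) shows that
$$\gamma(\pi)\ge\Lambda(z)+2-O(\eta).\tag{10}$$

*Proof of Theorem 3(ii).* For a no-instance, (4), (10) and (N) show that every depth-first order satisfies
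$$\gamma(\pi)\ge\Lambda(z)+\eta\phi(z)-O(\eta^2).$$
Apply Lemma 4(b) as before. The wait of $U_i$ is $(1-z_i)b_i$, so $\mathbb Ez_i=q+O(\eta^2)$ under $s^*$. Thus (8) holds, and $V(Q)\ge V'>t$.

For a yes-instance, (Y) and Lemma 4(a) give a random depth-first order whose payoff at every leaf is at most some $t'<t$. We must implement it in $Q$ so that no other point has a larger payoff.

For each pair of parallel arcs, go out along a uniformly random one and return along the other. In a standard order, pass through the corners of square $i$ as follows:

- if $z_i=0$: south, east, north, west, south;
- if $z_i=1$: south, east, north, west, south, east, south.

Use the mirror image when $B_i$ and $B_i'$ are exchanged. These routes follow shortest paths between consecutive leaves. For nonstandard orders, cross the squares by any shortest routes. After the last leaf, return to the root and tour all of $Q$.

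Consider a point on the doubled first arc of a branch $P$. Its expected search time is the expected midpoint of the tour of $P$. If $P$ is a leaf arc, this is the expected search time of the leaf, which is at least as deep. Otherwise it is within $O(\eta^5)$ of the mean search time of the leaves of $P$, all of which are deeper by $\Omega(\eta)$. In both cases the payoff is at most $t'$.

Finally, consider a point inside an arc of square $i$. Under the standard orders it is found within $O(\eta)$ of the start of the tour of $U_i$, or of its end, with equal probability. Other orders have probability at most $\eta^3$. Its expected search time is thus within $O(\eta)$ of the mean over the leaves of $U_i$, which are deeper by at least $1-O(\eta)$ on average. Its payoff is again at most $t'$, and the same bound at the corners follows by taking limits. Hence $V(Q)\le t'<t$. ∎

## 4 The approximation ratio of the RCPT

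Deleting the bridges of a network leaves components called *blocks*. The network is *weakly Eulerian* if all its blocks are Eulerian. Let $\mu_1$ be the total length of the bridges and $\mu_2$ that of the blocks, and put $W=\mu_1+\mu_2/2$.

A shortest closed covering walk has length $\bar\mu=2W$ on a weakly Eulerian network. On any network, $\bar\mu\le2\mu_1+\frac43\mu_2\le\frac83W$, as shown in [10] using [6]. The worst-case payoff of an RCPT satisfies
$$R_{\rm RCPT}\le\bar\mu/2+\sigma d_{\max}.\tag{11}$$

For Eulerian networks, Lidbetter [10] proved that $V\ge W+\frac12\sigma d_{\max}^2/W$. We improve the coefficient $\frac12$.

**Lemma 5.** *Every network satisfies*
$$V(Q)\ge W+\Big(1-\frac1k\Big)\frac{\sigma d_{\max}^2}{W}$$
*with $k=3$. A weakly Eulerian network satisfies it with $k=4$.*

*Proof.* Subdivide $Q$ at the local maxima of $d$, and then at every point having the same depth as a node. Call these depths *levels*. Each arc now joins consecutive levels, and its length is their difference.

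Fix a node $x^*$ of depth $d_{\max}$. The route from $O$ to $x^*$ passes alternately through blocks and bridges. Each block on the route has an entry node and an exit node, the first entry being $O$ and the last exit $x^*$. The difference of their depths is the *rise* of the block. Between any two consecutive levels in this range, the arcs of the block form a cut. There are at least two of them, and their number is even if the block is Eulerian.

Whenever such a cut has exactly two arcs, glue them together, matching points of equal depth. This preserves depths and does not increase distances, so it does not increase $V$. The glued arc is a bridge and every other arc keeps its status, so $W$ is unchanged. The parity of degrees within blocks is also preserved when the blocks are Eulerian. After repeating this operation, we may assume that each such cut has at least $k$ arcs.

Form a tree of length $W$ by contracting each block to a node and attaching there, for each arc of the block, a leaf arc of half its length. Map $Q$ onto this tree by sending each block arc out and back along its leaf arc. The map does not increase distances. Each leaf of the tree corresponds to the midpoint of a block arc or to a leaf of $Q$.

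Let the Hider choose among these points using the Equal Branch Density distribution of the tree. By Lemma 1, every search takes expected time at least $W$. It remains to bound his mean depth in $Q$.

We move backwards along the route, adding one block or bridge at a time, together with everything beyond it. For the part added so far, with entry node $o$, define:

- $U$, the length of its image in the tree;
- $J$, the Hider's mean distance from $o$, given that he is in this part;
- $h=d_{\max}-d(o)$;
- $A$, the total rise of its blocks on the route.

Initially all four quantities are zero. We claim that at every stage
$$U\ge h+\Big(\frac k2-1\Big)A,\qquad UJ\ge\Psi:=h^2-Ah+\frac k4A^2.\tag{12}$$

Adding a block of rise $y$ increases $h$ and $A$ by $y$, and increases $U$ by at least $ky/2$. The branches at the contracted block have equal density. So the old part contributes $U(J+y)$ to the new value of $UJ$, and the arcs of the block contribute at least $\frac k2\int_0^yx\,dx=ky^2/4$. Meanwhile $\Psi$ increases by
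$$y\Big(h+\Big(\frac k2-1\Big)A\Big)+\frac k4y^2\le yU+\frac k4y^2.$$
Thus (12) is preserved.

Adding a bridge of length $y$ increases each of $U,J,h$ by $y$. Then $UJ$ increases by $y(U+J)+y^2$, and $\Psi$ increases by $y(2h-A)+y^2$. It suffices to show that $U+J\ge2h-A$. This is trivial if $U=0$. Otherwise it follows from
$$U(U+J-2h+A)\ge(U-h)^2+A(U-h)+\frac k4A^2\ge0.$$

At the end, $U=W$ and $h=d_{\max}$. Minimizing $\Psi$ over $A$ gives $\Psi\ge(1-1/k)h^2$, which proves the lemma. ∎

**Theorem 6.** *Let $\rho_0=2/(1+\sqrt6)\approx0.58$. Every weakly Eulerian network satisfies $R_{\rm RCPT}\le\alpha(\rho)V$, where*
$$\alpha(\rho)=\begin{cases}
\dfrac{3+\rho+\sqrt{\rho^2-\rho+1}}{2+2\rho}&\text{if }\rho\le\rho_0,\\[2ex]
\dfrac{1+\sqrt{1+4/(3\rho)}}2&\text{if }\rho\ge\rho_0.
\end{cases}$$
*For $\rho\ge1$ this factor is best possible, even on Eulerian networks. Every network satisfies*
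$$\frac{R_{\rm RCPT}}V\le\min\Big\{\frac73,\ \frac23+\sqrt{\frac49+\frac3{8\rho}}\Big\}.$$

*Proof.* Put $y=d_{\max}/W$. Hiding at a deepest point gives $V\ge(1+\sigma)d_{\max}$. Following [10], we combine this with our other lower bound. By (11) and Lemma 5, the ratio on a weakly Eulerian network is at most the smaller of
$$f_1(y)=\frac{1+\sigma y}{1+\frac34\sigma y^2}\qquad\text{and}\qquad f_2(y)=\frac{1+\sigma y}{(1+\sigma)y}.$$

The function $f_1$ increases to its maximum $\alpha_0=\frac12(1+\sqrt{1+4\sigma/3})$, attained at $y_0=2/(3\alpha_0)$. The function $f_2$ decreases, and first meets $f_1$ at
$$y_1=\frac2{1+\sigma+\sqrt{1-\sigma+\sigma^2}}.$$
When $\sigma\ge(1+\sqrt6)/2$ we have $y_1\le y_0$, so the ratio is at most $f_2(y_1)$. These two bounds give $\alpha(\rho)$.

On an arbitrary network, the ratio is at most
$$\max_{y\ge0}\frac{\frac43+\sigma y}{1+\frac23\sigma y^2}=\frac23+\sqrt{\frac49+\frac{3\sigma}8}.$$
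Also $R_{\rm RCPT}\le\frac43W+\sigma d_{\max}\le\frac73V$.

It remains to prove tightness when $\sigma\le1$. Take a chain of $N$ links starting at $O$, each consisting of four parallel arcs of length $1/N$. Attach a loop of length $2$ at its far end, and call the result the *main part*. At $O$ attach $N$ small loops, each of length $2m/N$, where $m=3\alpha_0-3>0$. This network is Eulerian, with $W=3+m$. For large $N$ it has $d_{\max}=2$ and $R_{\rm RCPT}=W+2\sigma$.

Consider two tours of the main part. In both, the arcs of each link are used in uniformly random order, and the large loop is traversed in a random direction.

- The first goes out along the chain, goes round the loop, and returns, crossing each link three times on the way back. It finds a chain point of depth $x$ in expected time at most $\frac92-2x+O(1/N)$.
- The second goes out, goes round the loop, comes straight back, and then goes out and back along the chain once more. It finds each chain point in expected time at most $\frac72+O(1/N)$.

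Both find each point of the large loop in expected time at most $2$. Use each with probability $\sigma/2$, and otherwise use an RCPT of the main part. The expected search time is then at most $3+\sigma(1-x)+O(1/N)$ on the chain, and $3-\sigma$ on the large loop. So the payoff on the main part, searched alone, is at most $3+\sigma+O(1/N)$.

The small loops, searched alone in random order and random directions, have payoff at most $m+O(1/N)$. Search the main part first with probability $\frac12+\sigma/(2W)$, and the small loops first otherwise. On both parts the payoff is then at most $W+3\sigma/W+O(1/N)$. Since $2/W=y_0$,
$$\liminf_{N\to\infty}\frac{R_{\rm RCPT}}V\ge\frac{W+2\sigma}{W+3\sigma/W}=f_1(y_0)=\alpha_0.\qquad∎$$

## 5 Conclusion

Adding a return trip makes Gal's game NP-hard on the two classes of networks for which it was first solved. On trees, the change occurs exactly where carrying becomes slower than searching. On Eulerian networks, it occurs however fast the return may be. When carrying is at least as fast as searching, we have also determined the exact worst-case loss from using an RCPT on an Eulerian network.

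We do not know whether the game on trees has a pseudopolynomial algorithm for each fixed $\rho<1$. The exact ratio of the RCPT also remains open on Eulerian networks when $\rho<1$, and on arbitrary networks at finite return speeds.
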